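# Sparse Factorization of Kernel Matrices with Arbitrary Derivative Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process solvers for nonlinear PDEs lead to dense kernel matrices with derivative entries. Chen, Owhadi and Schäfer proved that the inverse of such a matrix can be factorized to accuracy $\epsilon$ in space $O(N\log^d(N/\epsilon))$ and time $O(N\log^{2d}(N/\epsilon))$, provided that the function value is measured at every point. We remove this hypothesis and allow arbitrary linear combinations of derivatives at each point.

For kernels of Sobolev order $s$, we show that well-separated blocks of the inverse have numerical rank at most $N^{(1-1/d)(1-1/s)}$, up to logarithms, and that this exponent is sharp. We turn this bound into a factorization by a short product of sparse matrices. In the plane it retains the above space bound for every $s$. With fast matrix multiplication it also retains the time bound for $s\le6$. For elliptic measurements it retains both bounds for all $d$ and $s$. We also prove that a single sparse Cholesky factor cannot suffice, and that near-linear time for every $s$ would give a nearly quadratic solver for dense linear systems.

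## 1. Introduction

Gaussian processes (GPs) turn a partial differential equation into a regression problem whose data are values of differential expressions at scattered points. This paper studies the cost of the resulting linear algebra when no structure is imposed on those expressions.

### 1.1. The context

The method of [7] requires the inverse of an $N\times N$ kernel matrix $\Theta=K(\phi,\phi)$, where $\phi$ is a list of pointwise and derivative measurements. The main result of Chen, Owhadi and Schäfer [8, Theorems 4.1 and 4.2] concerns Green functions $K$ of elliptic operators of order $2s$. With $\rho=O(\log(N/\epsilon))$, it gives an $\epsilon$-accurate factorization $\Theta^{-1}\approx UU^T$ in space $O(N\rho^d)$ and time $O(N\rho^{2d})$.

That result assumes that $\phi$ contains the Dirac measurement at every point. The matrices in Gauss–Newton iterations violate this assumption, and [8, Section 5] treats them without a guarantee.

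### 1.2. Contributions and organization

We keep the kernels, points and error criterion of [8], and drop the assumption on Dirac measurements. We compute $\Theta^{-1}\approx WW^T$, where $W$ is a product of $O(\log\log N)$ sparse matrices, in

$$
\text{space } O\big(N^{\max(1,2\beta)}\rho^d\big),\qquad \text{time } O\big(N^{\max(1,\omega\beta)}\rho^{2d}\big). \tag{1.1}
$$

Here $\omega$ is a matrix multiplication exponent, and $\beta$ is any number above

$$
\alpha=(1-1/d)(1-1/\sigma). \tag{1.2}
$$

One can always take $\sigma=s$. For equations of order $m$, of any type and with merely bounded coefficients, $\sigma=s-m+1$. For elliptic measurements, which include those of [8], $\sigma=1$. Using $\omega=2.376$ [9] gives the following bounds. The last row needs only classical multiplication.

| Measurements | Range | Space | Time |
|---|---|---|---|
| arbitrary | $d=2$, $s\le6$ | $N\rho^2$ | $N\rho^4$ |
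| second order, any type | $d=2$, $s\le7$ | $N\rho^2$ | $N\rho^4$ |
| arbitrary | $d=2$, all $s$ | $N\rho^2$ | $N^{1.19}\rho^4$ |
| second order, any type | $d=3$, $s=4$ | $N\rho^3$ | $N^{1.06}\rho^6$ |
| elliptic | all $d,s$ | $N\rho^d$ | $N\rho^{2d}$ |

Section 2 fixes notation and Section 3 presents the algorithm. Section 4 states the upper and lower bounds, and Section 5 applies them to Gauss–Newton iterations. The main proofs are in the appendices.

### 1.3. Related work

#### 1.3.1. Kernel methods for PDEs

Convergence of nonlinear kernel collocation is studied in [4, 5, 7]. Recent scalable methods for GPs with derivative data include [18, 20]. For elliptic problems, [2] combines matrix compression with kernels that are rescaled from level to level. Our bounds concern a fixed kernel, and in general they do not require the measurements to come from a well-posed equation.

#### 1.3.2. Fast solvers for kernel matrices

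The factorization in [8] extends [16, 17] and is the first step of our algorithm. The remaining step is the inversion of a banded matrix. Nested dissection [13] would give (1.1) with $1-1/d$ in place of $\beta$, up to logarithms. We know of no earlier bound below this for arbitrary measurements.

We combine local solves with coarse spaces of local solutions, as in [3], and compress recursively, as in [14]. The complexity analysis of [14] assumes bounds on the ranks that arise. We arrange the recursion so that these bounds can be proved.

#### 1.3.3. Screening effects

Conditioning on function values makes distant values nearly independent [15, 19]. Proofs of such decay often compare the energy inside a region with the energy in a surrounding shell [10]. Related estimates give low-rank approximations of inverse elliptic operators [6] and inverse interpolation matrices [1].

Without function values, a shell yields only a small gain, and only on a subspace that varies with the shell. We accumulate these gains using determinants, an idea taken from the work of Li and Wang [12] on harmonic functions of polynomial growth.

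## 2. Solving nonlinear PDEs via GPs

### 2.1. The GP framework

Let $X$ be a finite set of *sites* in $\Omega\subset\mathbb R^d$, and put

$$h=\min_{x\in X}\operatorname{dist}\big(x,(X\setminus\{x\})\cup\partial\Omega\big).$$

The reproducing kernel Hilbert space of $K$ is $H_0^s(\Omega)$, with squared norm $[u,\mathcal Lu]$. Subsection 4.1 gives the precise setting.

A *measurement* at $x\in X$ is a functional $\sum_{|\gamma|\le J}a_\gamma\,\delta_x\circ D^\gamma$. Let $\phi$ be a list of $N$ linearly independent measurements. Given data $y$, the maximum a posteriori (MAP) estimator is

$$
u_y=\operatorname{argmin}\{[u,\mathcal Lu]:[u,\phi]=y\}=K(\cdot,\phi)\Theta^{-1}y. \tag{2.1}
$$

### 2.2. The finite dimensional problem

Collect all derivatives at all sites in the scaled vector

$$\mathcal Ju=\big(h^{d/2-s+|\gamma|}D^\gamma u(x)\big)_{x\in X,\ |\gamma|\le J}.$$

Orthonormalizing coefficients at each site gives $[u,\phi]=GB\mathcal Ju$, where $G$ is invertible and $B$ has orthonormal rows. Complete the rows of $B$ to an orthonormal basis by those of $B_\perp$. These three matrices are block diagonal, with one block of bounded size per site.

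Set

$$A=K(\mathcal J,\mathcal J)^{-1},\qquad S=B_\perp AB_\perp^T.$$

Thus $S^{-1}$ is the posterior covariance of the unobserved components. Since $y^T\Theta^{-1}y=\min\{z^TAz:GBz=y\}$, we have

$$
\Theta^{-1}=\Pi^TA\Pi,\qquad \Pi=(B^T-B_\perp^TS^{-1}B_\perp AB^T)G^{-1},\qquad \Pi y=\mathcal Ju_y. \tag{2.2}
$$

## 3. The sparse factorization algorithm

Cubes are half-open and parallel to the axes, and $aQ$ is the concentric dilation of $Q$ by $a$. A set used as a subscript selects the indices located in that set.

### 3.1. The case of complete measurements

We use the following published result.

**Theorem 3.1** ([8, Theorem 4.2 and Subsection 3.2]). *For the kernels and points of Subsection 4.1, let $\bar\Theta$ be the kernel matrix of $\bar N$ measurements $\delta_x\circ D^\gamma$, $|\gamma|\le J$, that include $\delta_x$ for every $x\in X$. If $\rho\ge C\log(\bar N/\epsilon)$, one can compute in space $O(\bar N\rho^d)$ and time $O(\bar N\rho^{2d})$ a permuted triangular matrix $U$, with $O(\rho^d)$ nonzeros per column, such that $\|\bar\Theta^{-1}-UU^T\|_{\rm Fro}\le\epsilon$.*

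Apply this to all derivatives at all sites and rescale the rows of $U$. For $\rho\ge C\log N$ we obtain

$$
\|A-UU^T\|_{\rm Fro}\le CN^Ce^{-c\rho}. \tag{3.1}
$$

### 3.2. The general case

By (2.2), it remains to invert $S$.

#### 3.2.1. Levels

Fix $\theta>0$. Let $a_*$ be the least nonnegative integer with $2^{a_*}\rho h\ge1$. Define

$$a_0=0,\qquad a_{k+1}=\min\{\lfloor(1+\theta)a_k\rfloor+1,\ a_*\},\qquad H_k=2^{a_k}\rho,$$

and stop at the first $q$ with $a_q=a_*$. The cubes of level $k$ are the cells of the grid $H_kh\mathbb Z^d$ that meet $\Omega$. The rapid growth of $H_k$ will limit the amplification of errors across levels.

Let $\hat A$ retain the entries of $UU^T$ that join equal or adjacent cubes of level $0$. Put $T_0=\hat S=B_\perp\hat AB_\perp^T$.

#### 3.2.2. Local compression

At level $k$ we have a rectangular matrix $T_k$. Its rows and columns are assigned to cubes, and it couples only equal or adjacent cubes. Given a tolerance $\tau\in(0,1)$, define for each cube $Q$ of this level

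$$T_Q=(T_k)_{3Q,5Q},\qquad F_Q=\Lambda_k^2T_Q^TT_Q+\tau^2I,\qquad V_Q=(F_Q^{-1})_{Q,Q},$$

where $\Lambda_k=H_k^{2s+1}$. Large eigenvalues of $V_Q$ correspond to components in $Q$ that the nearby equations fail to determine.

Run Cholesky elimination on $V_Q$ in any order, skipping an index whenever its current diagonal entry is at most $4$. Let $I_Q$ be the set of pivots. Let $Z_Q$ be an orthonormal basis for the span of the columns of $V_Q$ indexed by $I_Q$. The remaining components are recovered by

$$M_Q=\Lambda_k^2(I-Z_QZ_Q^T)(F_Q^{-1})_{Q,5Q}T_Q^T.$$

Put $Z_k=\operatorname{diag}(Z_Q)$, and let $M_k$ have block rows $M_Q$, padded with zeros. Finally, let $O_Q$ be an orthonormal basis for the range of the block row $Q$ of $T_kZ_k$, and put $O_k=\operatorname{diag}(O_Q)$.

**Algorithm 1. Sparse factorization of $K(\phi,\phi)^{-1}$.**

1. Compute $U$, $\hat A$ and $T_0$.
2. For $k=0,\dots,q-1$, compute $Z_k,M_k,O_k$ and set $T_{k+1}=O_k^TT_kZ_k$.
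3. Compute $P_q=(T_q^TT_q)^{-1}T_q^T$. Without multiplying out, define
$$P_k=M_k+Z_kP_{k+1}O_k^T(I-T_kM_k),\qquad k=q-1,\dots,0.$$
4. Return, in factored form,
$$\hat\Pi=(B^T-B_\perp^TP_0B_\perp\hat AB^T)G^{-1},\qquad W=\hat\Pi^TU.$$

## 4. Theoretical study

### 4.1. Set-up for rigorous results

*Kernel.* Let $d\ge2$, let $\Omega\subset(0,1)^d$ be a convex domain, and let $s$ be an integer. The operator $\mathcal L:H_0^s(\Omega)\to H^{-s}(\Omega)$ is symmetric, positive, bounded and boundedly invertible. It is local: $[u,\mathcal Lv]=0$ when $u,v$ have disjoint supports. The kernel is $K(x,y)=[\delta_x,\mathcal L^{-1}\delta_y]$.

*Physical points.* Every point of $\Omega$ lies within $h/\delta$ of $X\cup\partial\Omega$, for a fixed $\delta>0$. The assumptions so far are those of [8].

*Measurements.* We require $0\le J<s-d/2$. The coefficients may vary arbitrarily between sites, and a site may carry no measurement. We use two normalizations:

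$$N\ge\max(3,h^{-d}/C_0),\qquad \|G\|+\|G^{-1}\|\le N^{C_0}.$$

The first makes $N$ comparable to the number of sites. The second is needed only because absolute errors depend on the scaling of $\phi$.

Let $\mathcal U_0=\{v\in H_0^s(\Omega):[v,\phi]=0\}$. For $1\le m\le s$, say that $\phi$ has *order $m$* if every row $(b_\gamma)$ of $B$ satisfies

$$
|b_\gamma|\le C_0h^{m-|\gamma|}\qquad(1\le|\gamma|<m). \tag{4.1}
$$

This condition is empty for $m=1$, so every $\phi$ has order $1$. Call $\phi$ *elliptic* if, in addition,

$$
\|v\|_{H^m}\le C_0\big(h^{s-m}\|v\|_{H^s}+\|v\|_{L^2}\big)\qquad(v\in\mathcal U_0). \tag{4.2}
$$

Set $\sigma=s-m+1$ in general and $\sigma=1$ in the elliptic case. Define $\alpha$ by (1.2).

*Cost.* We count exact arithmetic operations, square roots, comparisons and evaluations of kernel derivatives. Fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. Constants $c,C>0$ depend only on $\Omega,\delta,d,s,J,C_0,\|\mathcal L^{\pm1}\|$ and the fixed exponents in each statement.

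### 4.2. Theory

The first theorem is the form of screening that holds for all measurements.

**Theorem 4.1.** *Let $Q$ be a cube of side $Hh\le1$, and let $1\le L\le H/C$. Each of the blocks $(\Theta^{-1})_{Q,(3Q)^c}$ and $(S^{-1})_{Q,(3Q)^c}$ is within $CN^Ce^{-L}$, in spectral norm, of a matrix of rank at most*

$$CL^{d-1}(H/L)^{d\alpha}.$$

The boundary of $Q$ meets about $H^{d-1}$ cells of side $h$. Since $d\alpha<d-1$, far fewer variables than this carry the long-range interaction. This gives our main result.

**Theorem 4.2.** *Fix $\beta>\alpha$. Run Algorithm 1 with $\theta=(\beta-\alpha)/2$ and $\tau=e^{-c_1\rho}$, where $c_1>0$ is a sufficiently small constant. If $0<\epsilon<1$ and $\rho\ge C\log(N/\epsilon)$, then $WW^T$ is positive definite, $\|\Pi-\hat\Pi\|\le\epsilon$, and*

$$
\operatorname{KL}\big(\mathcal N(0,\Theta)\,\|\,\mathcal N(0,(WW^T)^{-1})\big)+\|\Theta^{-1}-WW^T\|_{\rm Fro}+\|\Theta-(WW^T)^{-1}\|_{\rm Fro}\le\epsilon.
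$$

*The algorithm has complexity (1.1). The matrices $W$ and $\hat\Pi$ are products of $O(\log\log N)$ matrices whose total number of nonzeros obeys the space bound in (1.1).*

Both theorems are proved in Appendix A. The next result shows that $\alpha$ is sharp, and that $W$ cannot be replaced by a single factor with short columns, in any ordering.

**Theorem 4.3.** *Let $1\le m\le J$, and let each site carry only the measurement $h^{d/2-s+m}\delta_x\circ\partial_1\partial_2^{m-1}$. Take $\sigma=s-m+1$. For every admissible kernel and point set with $h$ sufficiently small, the following hold.*

1. *For some cube $Q$ of side between $c$ and $1$, the block $(\Theta^{-1})_{Q,(3Q)^c}$ has at least $cN^\alpha$ singular values above $c$.*
2. *If $U\in\mathbb R^{N\times N}$ and $\operatorname{KL}(\mathcal N(0,\Theta)\,\|\,\mathcal N(0,(UU^T)^{-1}))\le c$, then some column of $U$ has at least $c\,(N^{1-\alpha}/\log^{d-1}N)^{1/2}$ nonzeros.*

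Finally, for very smooth kernels the problem contains dense linear algebra. The reduction is in the spirit of [11].

**Theorem 4.4.** *Let $\Omega$ be a square, fix $a,\theta>0$, and let $s\ge5+2(3a+4)/\theta$. Consider a $k\times k$ system $\mathsf Mz=b$ with $\|\mathsf M\|\le1$, $|b|\le1$ and $\|\mathsf M^{-1}\|\le k^a$. In $O(k^{2+\theta})$ operations one can construct $N=O(k^{2+\theta})$ admissible measurements and data such that, for every admissible kernel, the values of $\partial_1^2u_y$ at $k$ specified sites give $z$ with error $O(k^{-a})$.*

Thus near-linear time for every $s$ would solve polynomially conditioned dense systems in nearly quadratic time, given kernel values that do not depend on the system. The planar time exponent in (1.1) tends to $\omega/2$ as $s\to\infty$. A smaller limit would improve on $k^\omega$ for these systems. Theorems 4.3 and 4.4 are proved in Appendix B.

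## 5. Second order optimization methods

A Gauss–Newton step is problem (2.1), with $\phi$ given by the linearized equation and boundary conditions [8, Section 5]. Theorem 4.2 factorizes this reduced kernel matrix, and $\hat\Pi y$ gives the next iterate at the sites. The equation may be posed on a subdomain of $\Omega$, with arbitrary pointwise boundary conditions.

Suppose that each site carries a Dirac measurement, one operator $\sum_{|\gamma|\le m}a_\gamma(x)D^\gamma$, or nothing. If the coefficients with $\gamma\ne0$ are bounded and $\max_{|\gamma|=m}|a_\gamma|\ge c$, then (4.1) holds. Indeed, the corresponding row of $B$ is proportional to $(a_\gamma h^{m-|\gamma|})$. This includes equations of mixed type and Helmholtz equations with high or variable frequency.

**Proposition 5.1.** *The measurements are elliptic in each of the following cases.*

1. *They include the value at every site, or the full gradient at every site.*
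2. *Every site carries exactly $\delta_x\circ\mathcal P$, where $\mathcal P$ has order $1\le m\le J$, bounded coefficients, and a uniformly elliptic, uniformly continuous principal part.*

*Proof.* We use the notation of Appendix A. In the first case take $m=1$ and apply (A.3) to $v$ or to its first derivatives.

In the second case, every point of $\Omega$ is within $Ch$ of a site, by the cone condition. Let $\mathcal P_h$ use the coefficients of $\mathcal P$ at the nearest site $x'$. For $v\in\mathcal U_0$,

$$\mathcal P_hv(x)=\sum_\gamma a_\gamma(x')\big(D^\gamma v(x)-D^\gamma v(x')\big).$$

The Sobolev and Poincaré inequalities on balls of radius $Ch$, followed by interpolation, give for every $\kappa>0$

$$\|\mathcal P_hv\|_0\le C\sum_{j=1}^{s-m}h^j\|v\|_{m+j}\le\kappa\|v\|_m+C_\kappa h^{s-m}\|v\|_s.$$

For small $h$, the principal coefficients of $\mathcal P_h$ are uniformly close to those of $\mathcal P$. The standard elliptic estimate on $H_0^m(\Omega)$ therefore gives $\|v\|_m\le C(\|\mathcal P_hv\|_0+\|v\|_0)$. A small $\kappa$ yields (4.2). When $h$ is bounded below, (4.2) is immediate. ∎

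These statements concern the cost of each step. They do not assert convergence of the outer iteration.

## 6. Conclusions

Without Dirac measurements, sparsity of the Cholesky factor can fail, but a sharp low-rank form of screening remains. It gives the accuracy of [8] for arbitrary measurements, at the same cost in the planar and elliptic ranges listed in Section 1.

Our time bound is superlinear when $\omega\alpha\ge1$, and we do not claim that it is optimal for fixed $s$. The analysis is in exact arithmetic and, like that of [8], covers integer $s$ and homogeneous points. We have not tested the algorithm numerically.

## Appendix A. Proofs of the main theoretical results

### A.1. Preliminaries

Functions in $H_0^s(\Omega)$ are extended by zero. We write $\|\cdot\|_{j,D}$ and $|\cdot|_{j,D}$ for the norm and seminorm of $H^j(D)$, omitting $D$ when it is $\mathbb R^d$. The form $[u,\mathcal Lu]$ is equivalent to $\|u\|_s^2$.

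The balls $B_x$ of radius $h/2$ about the sites are disjoint and lie in $\Omega$. For $|\mu|\le J$, the scaled Sobolev inequality gives

$$
h^d|D^\mu u(x)|^2\le C\sum_{j=|\mu|}^sh^{2(j-|\mu|)}|u|_{j,B_x}^2. \tag{A.1}
$$

Choose smooth functions $\psi_\gamma$, compactly supported in the ball of radius $1/2$, with $D^\mu\psi_\gamma(0)=\delta_{\mu\gamma}$. Put $\mathcal Rz=h^{s-d/2}\sum_{x,\gamma}z_{x,\gamma}\psi_\gamma((\cdot-x)/h)$. Then $\mathcal J\mathcal R=I$ and $\|\mathcal Rz\|_s\le C|z|$. Since $z^TAz=\min\{[u,\mathcal Lu]:\mathcal Ju=z\}$, this and (A.1) give

$$
ch^{2s}I\preceq A\preceq CI. \tag{A.2}
$$

The same bounds hold for $S$, and for $\Theta^{-1}$ when $G=I$.

We also use the estimate for functions with scattered zeros. Let $n>d/2$ be an integer and $D$ a cube of side at least $C_1h$, with $C_1$ sufficiently large. If $f\in H^n(D)$ vanishes on $D\cap(X\cup\Omega^c)$, then

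$$
|f|_{j,D}\le Ch^{n-j}|f|_{n,D}\qquad(0\le j\le n). \tag{A.3}
$$

The zero set has fill distance $O(h)$, so the case $j=0$ is [21, Theorem 11.32] after scaling. The other cases follow by interpolation.

### A.2. Counting local solutions

Let $Q$ have side $\ell=Hh\le1$. Let $\mathcal H(Q)$ be the space of $u\in H_0^s(\Omega)$ such that

- all measurements of $u$ at sites in $3Q$ vanish, and
- $[u,\mathcal Lv]=0$ for all $v\in\mathcal U_0$ supported in the interior of $3Q$.

**Lemma A.1.**

1. *If $1\le L\le H/C$, then $\|u\|_{s,2Q}\le CN^Ce^{-L}\|u\|_s$ on a subspace of $\mathcal H(Q)$ of codimension at most $CL^{d-1}(H/L)^{d\alpha}$.*
2. *If $B=I$, then $\|u\|_{s,2Q}\le Ce^{-cH}\|u\|_s$ on all of $\mathcal H(Q)$.*

*Proof.* Center $Q$ at the origin and write $Q(r)=(-r,r)^d$. Let $p$ be a positive integer such that $w=\ell/(2p)\ge10h$. Put $r_i=\ell+iw$, so that the cubes $Q(r_i)$, $0\le i\le p$, run from $2Q$ to $3Q$.

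Define the energy $\mathcal E(D)=\|u\|_{s,D}^2$. In the elliptic case use instead

$$\mathcal E(D)=\|u\|_{s,D}^2+h^{2(m-s)}\|u\|_{m,D}^2.$$

*Step 1: one shell.* Fix $r=r_{i-1}$ and $\Gamma=Q(r+w)\setminus Q(r)$. We claim that

$$
\mathcal E(Q(r))\le C(w/h)^{\sigma-1}\mathcal E(\Gamma) \tag{A.4}
$$

on a subspace of $\mathcal H(Q)$ of codimension at most $n_0=Cp^{d-1}$.

The shell is tiled by $O(p^{d-1})$ cubes of side $w$. Require $u$ to be $L^2$-orthogonal to polynomials of degree less than $s$ on each of them. The Poincaré inequality gives

$$
|u|_{j,\Gamma}\le Cw^{s-j}|u|_{s,\Gamma}\qquad(0\le j\le s). \tag{A.5}
$$

Choose cutoffs $\chi,\eta$ whose derivatives of order $j$ are $O(w^{-j})$. Let $\chi=1$ on $Q(r+0.4w)$, with support in $Q(r+0.6w)$. Let $\eta=1$ on $Q(r+0.8w)\setminus Q(r+0.2w)$, with support in $\Gamma$. Set

$$e=\mathcal RB^TB\mathcal J(\chi u),\qquad v=\chi u-e.$$

Then $v\in\mathcal U_0$. Expand a measurement of $\chi u$ by the Leibniz rule. The terms with no derivative on $\chi$ sum to zero, because the measurements of $u$ vanish in $3Q$. Hence $e$ is supported within $h/2$ of $\operatorname{supp}\nabla\chi$. In particular, $v$ is supported inside $3Q$ and equals $u$ on $Q(r)$.

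Write $\bar\mu=\max(m,|\mu|)$ and $\nu_\mu^2=h^d\sum_x|D^\mu u(x)|^2$, summing over sites in $\operatorname{supp}\nabla\chi$. By (4.1), $|b_\gamma|h^{|\gamma|}\le Ch^{\bar\gamma}$ for $\gamma\ne0$. Since $h\le w\le1$, the remaining Leibniz terms give

$$
\|e\|_s\le C\sum_{\mu<\gamma}h^{\bar\gamma-s}w^{|\mu|-|\gamma|}\nu_\mu\le C\sum_\mu h^{\bar\mu-s}w^{|\mu|-\bar\mu}\nu_\mu. \tag{A.6}
$$

By (A.1) and (A.5), $\nu_\mu\le Cw^{s-|\mu|}|u|_{s,\Gamma}$. Therefore $\|e\|_s\le C(w/h)^{s-m}|u|_{s,\Gamma}$.

The identity $[u,\mathcal Lv]=0$ and locality imply

$$[\chi u,\mathcal L(\chi u)]=[\eta u,\mathcal Le]-[\eta(1-\chi)u,\mathcal L(\eta\chi u)].$$

By (A.5), each of the three functions containing $\eta$ has $H^s$ norm at most $C|u|_{s,\Gamma}$. Thus

$$
\|\chi u\|_s^2\le C|u|_{s,\Gamma}\big(\|e\|_s+|u|_{s,\Gamma}\big). \tag{A.7}
$$

The correction $e$ enters only to the first power. This proves (A.4) with $\sigma=s-m+1$.

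In the elliptic case, the Poincaré inequality for $j\le m$ and interpolation for $j\ge m$, applied on the tiles, give

$$|u|_{j,\Gamma}\le C\mathcal E(\Gamma)^{1/2}\begin{cases}h^{s-m}w^{m-j},&j\le m,\\ h^{s-j},&j\ge m.\end{cases}$$

Now (A.1) yields $\nu_\mu\le Ch^{s-\bar\mu}w^{\bar\mu-|\mu|}\mathcal E(\Gamma)^{1/2}$. By (A.6) and (A.7), $\|v\|_s^2\le C\mathcal E(\Gamma)$.

The embedding $H_0^m(\Omega)\subset L^2(\Omega)$ is compact, so a bounded number of linear conditions on $v$ ensures $C_0\|v\|_0\le\frac12\|v\|_m$. These are linear conditions on $u$. Under them, (4.2) gives $h^{m-s}\|v\|_m\le C\|v\|_s$. Since $v=u$ on $Q(r)$, we obtain (A.4) with $\sigma=1$.

*Step 2: determinants.* Let $\mathcal M\subset\mathcal H(Q)$ be an $n$-dimensional subspace on which $\mathcal E(2Q)\ge e^{-2L}\mathcal E(\mathbb R^d)$. Let $\mathsf G_i$ be the Gram matrix of $\mathcal E(Q(r_i))$ in a fixed basis of $\mathcal M$.

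All eigenvalues of $\mathsf G_{i-1}^{-1}\mathsf G_i$ are at least $1$. By (A.4) and the min–max principle, at least $n-n_0$ of them are at least $1+c(h/w)^{\sigma-1}$. Hence, if $n>n_0$,

$$c\,(n-n_0)\,p\,(p/H)^{\sigma-1}\le\log\frac{\det\mathsf G_p}{\det\mathsf G_0}\le2Ln.$$

Take $p=\lceil C_2L(H/L)^{1-1/\sigma}\rceil$ with $C_2$ large. This forces $n\le2n_0$. The requirement $w\ge10h$ holds when $H/L$ is sufficiently large.

Represent $\mathcal E(2Q)$ by a self-adjoint operator on $\mathcal H(Q)$, using the inner product given by $\mathcal E(\mathbb R^d)$. We have shown that its spectral subspace for $[e^{-2L},1]$ has dimension at most $2n_0$. On the orthogonal complement,

$$\|u\|_{s,2Q}^2\le e^{-2L}\mathcal E(\mathbb R^d)\le CN^Ce^{-2L}\|u\|_s^2.$$

This proves part 1.

*Step 3: complete measurements.* If $B=I$, then $e=0$. For $w\ge C_1h$, (A.5) follows from (A.3) without any conditions on $u$. Thus (A.7) shows that $\|u\|_{s,Q(r_i)}^2$ grows by a factor of at least $1+c$ at each step. Taking $p$ to be a small multiple of $H$ proves part 2, which is trivial for bounded $H$. ∎

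### A.3. Proof of Theorem 4.1

We may take $G=I$. If $y$ is supported outside $3Q$, then $u_y\in\mathcal H(Q)$ and $\|u_y\|_s\le C|y|$. For $z$ supported in $Q$, locality and a cutoff supported in $2Q$ give

$$
|z^T\Theta^{-1}y|=|[u_y,\mathcal L\mathcal RB^Tz]|\le Ch^{-s}\|u_y\|_{s,2Q}|z|. \tag{A.8}
$$

By Lemma A.1, the block of $\Theta^{-1}$ has norm at most $CN^Ce^{-L}$ on a subspace of the asserted codimension. This proves its rank bound.

For the second block, let $f$ be supported outside $3Q$. Let $u$ minimize $[u,\mathcal Lu]$ subject to $\mathcal Ju=B_\perp^TS^{-1}f$. Then $u\in\mathcal U_0$, and

$$[u,\mathcal Lv]=f^TB_\perp\mathcal Jv\qquad(v\in\mathcal U_0).$$

Hence $u\in\mathcal H(Q)$. By (A.1) and (A.2), $\|u\|_s\le CN^C|f|$ and $|(S^{-1}f)_Q|\le Ch^{-s}\|u\|_{s,2Q}$. Lemma A.1 applies again. ∎

### A.4. Proof of Theorem 4.2

*Step 1: truncation.* Apply (A.8) and part 2 of Lemma A.1 with $B=I$. For cubes of level $0$ they give $\|A_{Q,(3Q)^c}\|\le CN^Ce^{-c\rho}$. Together with (3.1), this yields

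$$
\|A-\hat A\|+\|S-\hat S\|\le CN^Ce^{-c\rho}. \tag{A.9}
$$

In particular, $\|\hat S\|\le C$ and $\|\hat S^{-1}\|\le CN^C$.

*Step 2: local recovery.* Let $Q$ have level $k<q$. We claim that there is a subspace $Y_Q$, of dimension at most $r_k=C\rho^{d-1}2^{d\alpha a_k}$, such that for all vectors $v$,

$$
\operatorname{dist}(v_Q,Y_Q)\le\Lambda_k|(\hat Sv)_{3Q}|+\tau|v|. \tag{A.10}
$$

First let $v$ be supported in $3Q$, and let $u$ be the function of least energy with $\mathcal Ju=B_\perp^Tv$. Polynomial approximation on $5Q$ and (A.1) give a polynomial $\pi$ of degree less than $s$ with

$$|v-(B_\perp\mathcal J\pi)_{3Q}|^2\le CH_k^{2s}\|u\|_s^2\le CH_k^{2s}v^TSv.$$

So all but a bounded number of eigenvalues of $(S_{3Q,3Q})^{-1}$ are at most $CH_k^{2s}$.

For general $v$, write $v=v'+v''$, where $v'=(S_{3Q,3Q})^{-1}(Sv)_{3Q}$ is padded with zeros. Then $v'_Q$ is within $CH_k^{2s}|(Sv)_{3Q}|$ of a fixed subspace of bounded dimension. Also $(Sv'')_{3Q}=0$ and $|Sv''|\le CN^C|v|$. Apply Theorem 4.1 with $L=c\rho$ to

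$$v''_Q=(S^{-1})_{Q,(3Q)^c}(Sv'')_{(3Q)^c}.$$

Adding the two subspaces and using (A.9), we get

$$\operatorname{dist}(v_Q,Y_Q)\le CH_k^{2s}|(\hat Sv)_{3Q}|+CN^Ce^{-c\rho}|v|.$$

This implies (A.10) for small $c_1$ and $\rho\ge C\log N$.

*Step 3: one level.* The matrix $\mathbf Z_k=Z_0\cdots Z_{k-1}$ is a block diagonal isometry. By the choice of the matrices $O_j$ and induction,

$$|(T_kz)_Q|=|(\hat S\mathbf Z_kz)_Q|$$

for every cube $Q$ of level $k$. Thus $T_k$ has full column rank, with singular values between $cN^{-C}$ and $C$.

Apply (A.10) to $v=\mathbf Z_kz$, with $z$ supported in $5Q$. Multiplying by the transposed block of $\mathbf Z_k$ gives a subspace $Y_Q'$ of dimension at most $r_k$ such that

$$\operatorname{dist}(z_Q,Y'_Q)\le\Lambda_k|T_Qz|+\tau|z|\le\sqrt2\,|F_Q^{1/2}z|.$$

Hence $V_Q$ has at most $r_k$ eigenvalues above $2$. It has none above $\tau^{-2}$. Every pivot exceeds $4$, so interlacing gives

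$$4^{|I_Q|}\le\det\big((V_Q)_{I_Q,I_Q}\big)\le\tau^{-2r_k}2^{|I_Q|}.$$

It follows that

$$
|I_Q|\le C\rho^d2^{d\alpha a_k}. \tag{A.11}
$$

The Cholesky residual of $V_Q$ is positive semidefinite, has diagonal entries at most $4$, and has size $O(H_k^d)$. The eliminated part has the same range as $Z_Q$. Therefore

$$\big\|(I-Z_QZ_Q^T)(F_Q^{-1/2})_{Q,5Q}\big\|^2\le CH_k^d.$$

Take the rows in $Q$ of the identity $I=F_Q^{-1}(\Lambda_k^2T_Q^TT_Q+\tau^2I)$ and multiply them by $I-Z_QZ_Q^T$. The matrices $\Lambda_kF_Q^{-1/2}T_Q^T$ and $\tau F_Q^{-1/2}$ are contractions, and the cubes $5Q$ have bounded overlap. We obtain

$$
I=Z_kZ_k^T+M_kT_k+E_k,\qquad \|M_k\|\le H_k^C,\qquad \|E_k\|\le H_k^C\tau. \tag{A.12}
$$

*Step 4: accumulated error.* We have $\|P_q\|\le CN^C$ and $1+\|P_k\|\le H_k^C(1+\|P_{k+1}\|)$. The geometric growth of $a_k$ gives

$$\sum_{k<q}a_k\le C\log N,\qquad q\le C\log\log N\le C\log\rho.$$

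Thus $\|P_k\|\le CN^Ce^{C\log^2\rho}$ for every $k$. From (A.12),

$$P_kT_k-I=Z_k(P_{k+1}T_{k+1}-I)Z_k^T+(Z_kP_{k+1}O_k^TT_k-I)E_k.$$

Since $P_qT_q=I$, summing over levels yields

$$\|P_0\hat S-I\|\le CN^Ce^{C\log^2\rho}\tau\le CN^Ce^{-c\rho}.$$

By (2.2), (3.1) and (A.9), a bound of the same form holds for $P_0-S^{-1}$, for $\hat\Pi-\Pi$, and for $WW^T-\Theta^{-1}$.

Both $\Theta$ and $\Theta^{-1}$ have norm at most $CN^C$. Hence the eigenvalues $\lambda_i$ of $\Theta^{1/2}WW^T\Theta^{1/2}$ satisfy $|\lambda_i-1|\le CN^Ce^{-c\rho}$. The KL divergence is $\frac12\sum_i(\lambda_i-1-\log\lambda_i)$. Positive definiteness and all the error bounds follow for $\rho\ge C\log(N/\epsilon)$.

*Step 5: complexity.* Computing $U$ and accumulating $\hat A$ column by column takes time $O(N\rho^{2d})$ and space $O(N\rho^d)$. If $q=0$, then $N\le C\rho^d$, and dense inversion fits these bounds.

Otherwise put $n=(\rho h)^{-d}\le CN/\rho^d$. There are $O(n2^{-da_k})$ cubes of level $k$. After compression, each has $O(\rho^d2^{d\alpha a_k})$ columns by (A.11). The same bound holds for rows, because a block row meets at most $3^d$ cubes. Since $a_k-a_{k-1}\le\theta a_k+1$, the number of rows and columns of $T_k$ in a cube of level $k$ is at most

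$$n_k=C\rho^d2^{d(\alpha+\theta)a_k}.$$

Each cube requires space $O(n_k^2)$ and time $O(n_k^\omega)$. Products, positive definite inverses and Cholesky factors have this cost by block recursion. So does pivot selection: process the first half of the indices, take the Schur complement of its pivots in the second half, and process that half. With threshold $0$, the same procedure applied to a Gram matrix selects a basis for a range. Cholesky factorization then orthonormalizes the basis.

The $a_k$ are distinct integers, $2^{da_q}\le Cn$, and $\alpha+\theta<\beta$. For $t\in\{2,\omega\}$ we therefore have

$$\sum_{k=0}^qn2^{-da_k}n_k^t\le C\rho^{td}n^{\max(1,t\beta)}\le C\rho^{(t-1)d}N^{\max(1,t\beta)}.$$

This proves (1.1). Finally,

$$P_k=\begin{pmatrix}I&Z_k\end{pmatrix}\begin{pmatrix}I&0\\0&P_{k+1}\end{pmatrix}\begin{pmatrix}M_k\\O_k^T(I-T_kM_k)\end{pmatrix}.$$

Expanding this recursion, and treating the sum in $\hat\Pi$ in the same way, gives $O(q+1)$ sparse factors. The identity blocks add only $O(N(q+1)^2)$ nonzeros. ∎

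## Appendix B. Proofs of the lower bounds

### B.1. Proof of Theorem 4.3

Put $\mathcal P=\partial_1\partial_2^{m-1}$ and $w=h^{1-1/\sigma}$, so that $w^\sigma=h^{s-m}$. For a smooth $f$, set $y_f=h^{d/2}f|_X$. Then

$$\mathcal Q(f):=y_f^T\Theta^{-1}y_f=h^{2(s-m)}\min\{[u,\mathcal Lu]:\mathcal Pu=f\text{ on }X\}.$$

After a translation, $\Omega$ contains a fixed box $[-b,b]\times D$, with coordinates $(x_1,x')$. Fix a nonzero $g_0\in C_c^\infty((0,1)^{d-1})$. Let $\mathcal G$ be spanned by the functions $(\partial_2^sg_0)(x'/w-j)$, $j\in\mathbb Z^{d-1}$, whose cells lie in $D$. Its dimension is at least $cw^{1-d}\ge cN^\alpha$.

Every $g\in\mathcal G$ has compactly supported antiderivatives satisfying

$$\|\partial_2^{-i}g\|_j\le Cw^{i-j}\|g\|_0\qquad(0\le i,j\le s).$$

Below, $o(1)$ refers to $h\to0$, uniformly in $g$.

For a fixed $\psi\in C_c^\infty(-b,b)$, the competitor $u=\psi(x_1)\partial_2^{1-m}g(x')$ gives

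$$
\mathcal Q(\psi'g)\le\big(C\|\psi\|_0^2+o(1)\big)\|g\|_0^2. \tag{B.1}
$$

Next fix $\zeta\in C_c^\infty(-b/2,b/2)$ with integral $1$, and let $u$ attain $\mathcal Q(\zeta g)$. By (A.3) with $n=s-m$,

$$\|\mathcal Pu-\zeta g\|_0\le C\mathcal Q(\zeta g)^{1/2}+o(1)\|g\|_0.$$

Let $\varphi\in C_c^\infty(-b,b)$ equal $1$ on $[-b/2,b/2]$. Integration by parts gives

$$\Big|\int(\mathcal Pu)\varphi g\Big|=\Big|\int(\partial_2^su)\,\varphi'\,\partial_2^{-\sigma}g\Big|\le C\mathcal Q(\zeta g)^{1/2}\|g\|_0.$$

Since $\int\zeta\varphi g^2=\|g\|_0^2$, the last two estimates imply

$$
\mathcal Q(\zeta g)\ge(c-o(1))\|g\|_0^2, \tag{B.2}
$$

with $c$ independent of $\zeta$.

Choose nonnegative $\zeta_1,\zeta_2$ of this kind with disjoint supports in $(0,a)$, and let $\psi'=\zeta_1-\zeta_2$. Then $\|\psi\|_0^2\le a$. Fix $a$ small. By (B.1), (B.2) and polarization, for small $h$,

$$
y_{\zeta_1g}^T\Psi\,y_{\zeta_2g}\ge c\|g\|_0^2\qquad(g\in\mathcal G), \tag{B.3}
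$$

where $\Psi$ is the block of $\Theta^{-1}$ between the two slabs $\operatorname{supp}\zeta_i\times D$.

We have $|y_{\zeta_ig}|\le C\|g\|_0$, because $h\le w$. Thus $\Psi$ has at least $cN^\alpha$ singular values above $c$. Cover the first slab by a bounded number of disjoint cubes $Q$, of fixed size, such that each $3Q$ misses the second slab. If all their blocks were close to matrices of much smaller rank, so would be $\Psi$. This proves part 1.

Theorem 4.1 with $L=C\log N$, together with $\|\Theta^{-1}\|\le C$, gives

$$\|\Psi\|_{\rm Fro}^2\le CN^\alpha\log^{d-1}N.$$

In (B.3), take $g$ to be the sum of the generators of $\mathcal G$. Then $\|g\|_0\ge c$, and the two test vectors have entries $O(N^{-1/2})$. Hence $\sum_{i,j}|\Psi_{ij}|\ge cN$.

Suppose $U$ has at most $t$ nonzeros per column, so that $UU^T$ has at most $Nt^2$ nonzeros. Splitting the sum according to this support and applying Cauchy–Schwarz gives

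$$cN\le t\sqrt N\,\|\Psi\|_{\rm Fro}+N\|\Theta^{-1}-UU^T\|_{\rm Fro}.$$

If the KL divergence is small, its eigenvalue formula and $\|\Theta^{-1}\|\le C$ bound the last norm by $C\sqrt{\operatorname{KL}}$. The last term can then be absorbed, which proves part 2. ∎

### B.2. Proof of Theorem 4.4

Rescale $\Omega$ to $(0,k+1)^2$. Up to a common scaling factor, the energy is equivalent to $|u|_s^2$, uniformly in $k$. Take $X=n^{-1}\mathbb Z^2\cap\Omega$, where $n\asymp k^{\theta/2}$ is a multiple of $8$ exceeding a large constant.

Fix two piecewise polynomial functions of class $C^s$. The function $\vartheta$ is supported in $(-1/4,1/4)$ and equals $t^2/2$ on $[-1/8,1/8]$. The function $\varphi$ is even, is supported in $(-1/8,1/8)$, and has integral $1$. Put $c_i(t)=\sum_j\mathsf M_{ij}\varphi(t-j)$ and $I=[1/2,k+1/2]$.

For $1\le i,j\le k$, impose the following conditions at the sites of the indicated sets:

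$$
\begin{aligned}
\partial_2\partial_1^2u&=0&&\text{on }\{j\}\times I,\\
\partial_1^3u&=0&&\text{on }[j-\tfrac18,j+\tfrac18]\times\{i\},\\
\partial_1\partial_2^2u-c_i(x_1)\partial_1^2u&=0&&\text{on }I\times\{i\},\\
u&=0&&\text{on }\mathbb Z^2+[\tfrac14,\tfrac34]^2.
\end{aligned}\tag{B.4}
$$

Also impose $\partial_2^2u(\frac12,i)=0$ and $\partial_2^2u(k+\frac12,i)=b_i$. These are $N\asymp(kn)^2$ admissible measurements. The vertical lines carry the unknowns, and the horizontal lines accumulate the row sums.

Let $p_i(t)=\sum_j\mathsf M_{ij}z_j\int_{-\infty}^{t-j}\varphi$. Let $\chi$ be a cutoff in $\Omega$, with bounded derivatives, that equals $1$ on $[\frac14,k+\frac34]^2$. Since $p_i''(j)=0$, direct differentiation shows that

$$u^\star=\chi\Big(\sum_jz_j\vartheta(x_1-j)+\sum_ip_i(x_1)\vartheta(x_2-i)\Big)$$

satisfies all the conditions. Hence the MAP estimator $u$ obeys $|u|_s\le C|u^\star|_s\le Ck^{a+1}$.

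The last line of (B.4) and (A.3) bound the $L^2$ norm of $u$ on the middle square of each unit cell by $C|u|_s$. Norm equivalence and Sobolev embedding on that cell then give $\|u\|_{C^{s-2}}\le Ck^{a+1}$.

The first three expressions in (B.4) therefore have $C^{s-5}$ norm $O(k^{a+1})$ along their segments, and they vanish at spacing $1/n$. By Rolle's theorem they are $O(\varepsilon)$ throughout these segments, where $\varepsilon=k^{a+1}n^{5-s}$.

Set $\tilde z_j=\partial_1^2u(j,\frac12)$. Integrating the first two expressions gives $\partial_1^2u(t,i)=\tilde z_j+O(k\varepsilon)$ for $|t-j|\le1/8$. Integrating the third gives

$$b_i=\sum_j\mathsf M_{ij}\tilde z_j+O(k^2\varepsilon).$$

Consequently $|\tilde z-z|\le Ck^{2a+4}n^{5-s}\le Ck^{-a}$. ∎
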